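# Limits of excess-risk consistency in robust estimation of a Gaussian mean with unknown covariance

Claude

*Autonomous unpublished manuscript*

We study the estimation of a $p$-variate Gaussian mean from $n$ observations, at most $k=\varepsilon n$ of which carry arbitrary deterministic shifts, where $k\le n/8$ is known. For identity covariance, Minasyan (2022) showed that the excess of the risk over $\sqrt{p/n}$ can be made to vanish when $p=O(n)$ and $\varepsilon\to0$ fast enough. We determine how far this extends to affine equivariant estimators. If $k\log(1/\varepsilon)\le p<n-3k$, their minimax excess risk is of order $\sqrt{p/n}\;\varepsilon^{(n-p+2-3k)/(n-p+2-k)}$. If $k\ge2$ and $\varepsilon\to0$, it vanishes if and only if $(n-p+2-3k)\log(1/\varepsilon)/k\to+\infty$. For $k\ge\log n$, both statements also hold for the class of all estimators, when the covariance is unknown and the error is measured in the Mahalanobis norm.

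**Keywords:** Robust estimation, Excess risk, Minimax lower bound, Affine equivariance.

**AMS subject classification:** 62F35, 62C20.

## 1 Introduction

Many classical robust estimators of location are affine equivariant, and so require no knowledge of the covariance matrix. One of them, Tukey's median, attains the minimax rate under Huber's contamination when $p/n$ and the contamination rate are below small constants (Chen et al., 2018). When $p$ is comparable to $n$, this rate is a constant and says little about the effect of the outliers. Minasyan (2022) proposed a finer criterion, the excess of the risk over its outlier-free minimax value. For mean-shift outliers and identity covariance, he proved that the excess risk of group hard thresholding vanishes if $p=O(n)$ and $\varepsilon p^{1/4}\log^{1/2}(1/\varepsilon)\to0$. The same contamination model was studied by Collier and Dalalyan (2019) and Diakonikolas et al. (2025) for known covariance, and by Kotekal and Gao (2025) in dimension one.

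Affine equivariance is known to have a cost in high dimension. For $n\le p+1$ points in general position, the sample mean is the only symmetric affine equivariant location statistic (Tyler, 2010). The usual high-breakdown estimators tolerate about $(n-p)/2$ outliers (Lopuhaä and Rousseeuw, 1991). For distributions with only two finite moments, equivariance costs a factor of about $\sqrt p$ (Chen and Cherapanamjeri, 2023). These results do not determine when the excess risk can vanish for Gaussian data with unknown covariance, which is the question of this paper.

Specifically, we observe
$$Y_i=\mu+\theta_i+\Sigma^{1/2}\xi_i,\qquad \xi_i\overset{\rm iid}{\sim}\mathcal N(0,I_p),\quad i=1,\dots,n. \tag{1}$$
Here $\Sigma$ is positive definite, and the deterministic matrix $\Theta=[\theta_1\dots\theta_n]$ has at most $k$ nonzero columns. Throughout, $1\le k\le n/8$ and $\varepsilon=k/n$, and estimators may depend on $k$. The worst-case risk of an estimator is
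$$R[\widehat\mu]=\sup_{\mu,\Theta,\Sigma}\big(\mathbb E\|\Sigma^{-1/2}(\widehat\mu-\mu)\|^2\big)^{1/2},$$
where $\|\cdot\|$ is the Euclidean norm. Without outliers, the minimax value is $\sqrt{p/n}$ whether or not $\Sigma$ is known. We therefore define
$$\mathcal E^{\rm unk}=\inf_{\widehat\mu}R[\widehat\mu]-\sqrt{p/n},\qquad \mathcal E^{\rm aff}=\inf_{\widehat\mu\ \text{affine equivariant}}R[\widehat\mu]-\sqrt{p/n}.$$
Affine equivariance means that $\widehat\mu(gY_1,\dots,gY_n)=g\widehat\mu(Y_1,\dots,Y_n)$ for every invertible affine map $g$. For such estimators one may take $\Sigma=I_p$. Thus $\mathcal E^{\rm aff}$ is exactly the minimax excess risk of Minasyan (2022), restricted to this class.

We use the notation
$$\ell=\log(1/\varepsilon),\quad d=n-p-k,\quad D=\max(d+2,k,3),\quad b_*=\varepsilon^{-2k/D},\quad \psi=\varepsilon b_*.$$
The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants. Our main result is that, for $k\ell\le p<n-3k$,
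$$\mathcal E^{\rm aff}\asymp\sqrt{\frac pn}\;\psi=\sqrt{\frac pn}\;\varepsilon^{\frac{n-p+2-3k}{n-p+2-k}},$$
and that the same holds for $\mathcal E^{\rm unk}$ if $k\ge\log n$.

This changes the picture of Minasyan (2022) in two directions. If $p\le n-(3+\delta)k$ for a fixed $\delta>0$, then $\varepsilon\to0$ suffices for excess-risk consistency, with no condition on $\varepsilon p^{1/4}$ and no knowledge of $\Sigma$. On the other hand, take $k=\lfloor\sqrt n\rfloor$, so that group hard thresholding is excess-risk consistent for known $\Sigma$ and all $p\le n$. For unknown $\Sigma$, no estimator is excess-risk consistent at $p=n-3k$. At $p=n-\lfloor 5k/2\rfloor$, the minimax risk tends to infinity.

## 2 Rival Trimming

This section presents an estimator that attains the announced rate. The following heuristic, which is not used in the proofs, explains both the estimator and the exponent. Keeping $k$ aligned outliers of length $\sqrt{b/\varepsilon}$ adds $\varepsilon b$ to the squared risk. When $p$ is close to $n$, about $\binom nk b^{-d/2}$ other subsets of size $k$ look just as suspicious. Deleting one such subset costs about $\varepsilon$, so we may prefer to delete them all. The two costs balance at $b\approx b_*$.

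For $A\subset\{1,\dots,n\}$, let $\overline Y_A$ be the mean of $(Y_i)_{i\in A}$ and let $S(A)=\sum_{i\in A}(Y_i-\overline Y_A)(Y_i-\overline Y_A)^\top$. For sets $A,A'$ of size $k$, put
$$\lambda(A,A')=\max_{u\ne0}\frac{u^\top S(A^c)u}{u^\top S(A'^c)u}.$$
Let $N=\lfloor b_*/4\rfloor$. The *rivals* of $A$ are the $N$ sets $A'$ with the largest values of $\lambda(A,A')$. Let $B(A)$ be the largest value among the remaining sets. Breaking all ties by a fixed ordering, we define
$$\widehat A=\arg\min_{|A|=k}B(A),\qquad \widehat{\mathcal O}=\widehat A\cup\bigcup_{A'\text{ rival of }\widehat A}A',\qquad \widehat\mu_{\rm RT}=\overline Y_{\widehat{\mathcal O}^c}. \tag{2}$$
If some $S(A^c)$ is singular, a null event under the assumptions below, we return the sample mean. Since $\lambda$ is affine invariant, $\widehat\mu_{\rm RT}$ is affine equivariant.

Searching over subsets goes back to Rousseeuw (1985), and comparing scales along all projections to Maronna et al. (1992). We make no claim of computational efficiency.

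**Theorem 1.** *If $1\le k\le n/8$ and $d\ge\max(3,2k-2)$, then*
$$R^2[\widehat\mu_{\rm RT}]\le\frac pn+C\psi\Big(\frac pn+\varepsilon\log\frac1\varepsilon\Big).$$

*Proof.* The assumptions give $D=d+2$, $k\le d$ and $\psi\le1$. In particular, $|\widehat{\mathcal O}|\le k(N+1)\le3n/8$. By equivariance, we take $\mu=0$ and $\Sigma=I_p$. Fix a set $\mathcal O$ of size $k$ containing the outliers, and put $r=p+k\ell$ and $\eta_i=\xi_i-\overline\xi$. Then
$$\widehat\mu_{\rm RT}=\overline\xi+\frac{T_1+T_2}{n-|\widehat{\mathcal O}|},\qquad T_1=-\sum_{i\in\widehat{\mathcal O}}\eta_i,\qquad T_2=\sum_{i\in\mathcal O\setminus\widehat{\mathcal O}}\theta_i .$$
The fraction is a function of $(\eta_i)$, hence independent of $\overline\xi$. It is therefore enough to prove that $\mathbb E\|T_j\|^2\lesssim kb_*r$ for $j=1,2$.

*Step 1: the criterion at the true set.* We show that $\beta=(B(\mathcal O)-1)_+$ satisfies
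$$\|\beta\|_{\mathbb L_{5/4}}\lesssim b_*r/d. \tag{3}$$
Fix $A\neq\mathcal O$ of size $k$ and let $\mathcal I=(\mathcal O\cup A)^c$, so that $|\mathcal I|\ge6k$. We have
$$S(\mathcal O^c)\preceq S(\mathcal I)+\sum_{i\in A\setminus\mathcal O}(\xi_i-\overline\xi_{\mathcal I})(\xi_i-\overline\xi_{\mathcal I})^\top,\qquad S(\mathcal I)\preceq S(A^c). \tag{4}$$
Consequently,
$$\lambda(\mathcal O,A)-1\le4\max_a\gamma_a^\top S(A^c)^{-1}\gamma_a,\qquad\gamma_a=\sum_{i\in A\setminus\mathcal O}a_i(\xi_i-\overline\xi_{\mathcal I}),$$
where $a$ runs over a $1/2$-net of the unit sphere with at most $5^k$ points.

For fixed $a$, we have $\gamma_a\sim\mathcal N(0,(1+\varrho)I_p)$ with $\varrho=(\sum a_i)^2/|\mathcal I|\le1$. Let $X$ be the matrix with rows $Y_i^\top$, $i\notin A$. Given $\gamma_a$, it is Gaussian with covariance $\Omega\otimes I_p$, where $\Omega\succeq I/(1+\varrho)\succeq I/2$. For $u=\gamma_a/\|\gamma_a\|$,
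$$\frac1{u^\top S(A^c)^{-1}u}=\min_{u'\perp u,\ z\in\mathbb R}\|Xu+Xu'-z\mathbf 1\|^2 .$$
This is the squared distance from $Xu\in\mathbb R^{n-k}$ to a conditionally independent subspace of dimension at most $p$. Whatever the mean of $Xu$, it is conditionally stochastically larger than $\chi_d^2/2$. Hence $\gamma_a^\top S(A^c)^{-1}\gamma_a$ is stochastically smaller than $4\chi_p^2/\chi_d^2$, with independent chi-squares.

Let $q=\min(d/2,k\ell)\ge3/2$. We use the bounds $\mathbb P(\chi^2_d\le sd)\le(es)^q$ and $\mathbb E(\chi_p^2)^q\le(p+2q)^q$. The event $\beta>x$ requires $\lambda(\mathcal O,A)>1+x$ for at least $N+1$ sets $A$. Markov's inequality thus gives
$$\mathbb P(\beta>x)\le\frac{5^k\binom nk}{N+1}\Big(\frac{32e\,r}{dx}\Big)^q,\qquad x>0.$$
The first factor is at most $(Cb_*)^q$. For $q=k\ell$, this follows from $\binom nk\le(e/\varepsilon)^k$. For $q=d/2$, we also use $\varepsilon^{-k}=b_*^{1+d/2}$, $N+1\ge b_*/4$ and $k\le d$. Integrating the tail proves (3).

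*Step 2: the term $T_1$.* Let $\Lambda_s=\max_{|A|\le s}\|\sum_{i\in A}\eta_i\eta_i^\top\|_{\rm op}$. The norm of a standard Gaussian $p\times s$ matrix exceeds $\sqrt p+\sqrt s+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). In law, centering multiplies such a matrix by a contraction. A union bound yields
$$\|\Lambda_k\|_{\mathbb L_5}\lesssim r,\qquad\|\Lambda_n\|_{\mathbb L_5}\lesssim n.$$
Moreover, $\|\sum_{i\in A}\eta_i\|^2\le|A|\Lambda_{|A|}$ for every $A$.

If $N=0$, then $\mathbb E\|T_1\|^2\le k\,\mathbb E\Lambda_k\lesssim kr$. If $N\ge1$, then $b_*\ge4$, which forces $d\le2k\ell$ and $n\le3r$. In that case, $\mathbb E\|T_1\|^2\le k(N+1)\mathbb E\Lambda_n\lesssim kb_*r$.

*Step 3: the term $T_2$.* It vanishes unless $\mathcal J=\mathcal O\setminus\widehat{\mathcal O}$ is nonempty, so we work on this event. Then $\mathcal O$ is not a rival of $\widehat A$, and
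$$\lambda(\widehat A,\mathcal O)\le B(\widehat A)\le B(\mathcal O)\le1+\beta.$$
With $\mathcal I=(\mathcal O\cup\widehat A)^c$ and $y=\overline Y_{\mathcal J}-\overline Y_{\mathcal I}$, this implies
$$S(\mathcal I)+\tfrac12|\mathcal J|\,yy^\top\preceq S(\widehat A^c)\preceq(1+\beta)S(\mathcal O^c). \tag{5}$$
Since $\sum_i\eta_i=0$, both $k\|\overline\eta_{\mathcal I}\|^2$ and $k\|\overline\eta_{\mathcal O^c}\|^2$ are at most $\Lambda_k/9$. The identity $T_2=|\mathcal J|(y-\overline\eta_{\mathcal J}+\overline\eta_{\mathcal I})$ then gives
$$\|T_2\|^2\lesssim k\big(|\mathcal J|\,\|y\|^2+\Lambda_k\big).$$

Suppose that $d\ge n/4$. By (4), $S(\mathcal O^c)-S(\mathcal I)\preceq3\Lambda_kI_p$, so (5) yields
$$|\mathcal J|\,\|y\|^2\le2\beta\Lambda_n+6\Lambda_k.$$
By (3) and Hölder's inequality, the right-hand side has expectation at most $Cb_*r$.

Suppose now that $d<n/4$, so that $d\le p$. For nonempty $J\subset\mathcal O$, let $y_J=\overline Y_J-\overline Y_{\mathcal O^c}$. For fixed $J$, this vector is independent of the Wishart matrix $S(\mathcal O^c)$. Therefore
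$$W_J=\frac{\|y_J\|^2}{y_J^\top S(\mathcal O^c)^{-1}y_J}\sim\chi^2_d,\qquad\big\|\max_JW_J\big\|_{\mathbb L_5}\lesssim d+k\lesssim d.$$
The vector $z=y_{\mathcal J}-y=\overline\eta_{\mathcal I}-\overline\eta_{\mathcal O^c}$ satisfies $|\mathcal I|zz^\top\preceq S(\mathcal O^c)$ and $k\|z\|^2\le\Lambda_k$. Together with (5), this shows that $|\mathcal J|\,y_{\mathcal J}^\top S(\mathcal O^c)^{-1}y_{\mathcal J}\le6(1+\beta)$, and hence
$$|\mathcal J|\,\|y\|^2\lesssim(1+\beta)\max_JW_J+\Lambda_k.$$
By (3) and Hölder's inequality, the expectation is again at most $Cb_*r$. □

## 3 Lower Bound

We now show that the factor $\psi$ cannot be improved. Let $k_0=\min(k,\sqrt n)$.

**Theorem 2.** *Let $1\le k\le n/8$ and let $\widehat\mu$ be any estimator. Put $\sigma=k_0$ if $\widehat\mu$ is affine equivariant, and $\sigma=k_0/\log n$ otherwise. If $p\le n-2$, then*
$$R^2[\widehat\mu]\ge\frac pn\Big(1+c\min\{\psi,\ \sigma\psi,\ \sigma\}\Big).$$
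*If $p\ge n-1$, then $R[\widehat\mu]=\infty$.*

The Hunt–Stein argument does not apply to the full affine group. As in Kiefer (1957) and James and Stein (1961), we use the triangular group instead. A triangular equivariant estimator sees the Gram–Schmidt basis of the columns of the centered data matrix, and not just their span. The main idea of the proof is a prior on the direction of the outliers under which this basis carries no additional information. What remains is a second moment computation for a sparse vector planted near a random subspace. For related planted problems, see Banks et al. (2018) and Mao and Wein (2021).

*Proof.* Until the last step, assume that $p\le n-1$, and put $m=n-1-p=d+k-1$. Let $Z$ be the $n\times p$ matrix with rows $(\theta_i+\xi_i)^\top$, where $\Theta$ is drawn independently of the noise from a prior specified in Step 3. Write
$$Z=\mathbf 1\overline Z^\top+UL^\top,$$
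where $U$ has orthonormal columns in $\mathbf 1^\perp$ and $L$ is lower triangular with positive diagonal. Under the outlier-free law $\mathbb P_0$, the frame $U$ is uniform and independent of $L$. By Bartlett's decomposition, the entries of $L$ are then independent, with $L_{jj}^2\sim\chi^2_{n-j}$ and $L_{ij}\sim\mathcal N(0,1)$ for $i>j$.

*Step 1: reduction by invariance.* We claim that, for some measurable $h$,
$$R^2[\widehat\mu]\ge\mathbb E\|\overline Z+Lh(U)\|^2. \tag{6}$$
If $\widehat\mu$ is affine equivariant, take $h=\widehat\mu$.

In general, consider the group of maps $g(z)=a+Az$ with $A$ lower triangular with positive diagonal, acting on each observation. Given $\Theta$, the sample $gZ$ follows (1) with $\mu=a$ and $\Sigma=AA^\top$. The loss is $\|g^{-1}\widehat\mu(gZ)\|^2$. Setting $g_Z(z)=\overline Z+Lz$ and $h_g(U)=g^{-1}\widehat\mu(gU)$, we have
$$g^{-1}\widehat\mu(gZ)=\overline Z+Lh_{gg_Z}(U).$$
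The group is solvable, hence amenable. It therefore carries probability measures $\pi_j$ whose total variation distance from any fixed right translate tends to zero (Reiter's property; see Bondar and Milnes, 1981). Truncate the loss at $M$, average over $g\sim\pi_j$, and let $j\to\infty$. Dominated convergence gives
$$R^2[\widehat\mu]\ge\mathbb E\inf_{h\in\mathbb R^p}F_M(h,U),\qquad F_M(h,U)=\mathbb E\big[\|\overline Z+Lh\|^2\wedge M\mid U\big].$$
Each $F_M(\cdot,U)$ is continuous on the one-point compactification of $\mathbb R^p$, with value $M$ at infinity. These functions increase with $M$, so their minima increase to the minimum of the positive definite quadratic $F_\infty(\cdot,U)$. Its minimizer $h(U)$ satisfies (6).

*Step 2: the direction of the outliers.* Let $Q=\mathrm{diag}(n+p-2j)_{j\le p}$. Under $\mathbb P_0$, we construct a vector $v$ in the unit ball, independent of $(U,L)$, such that $G=L^\top v$ satisfies
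$$G\sim\mathcal N(0,I_p),\qquad\mathbb E_0[L^\top L\mid G]=GG^\top+Q-I_p,\qquad\mathbb E_0(1-\|v\|^2)=\frac m{n-1}. \tag{7}$$
Realize $L_{jj}$ as $\|\zeta_j\|$ with $\zeta_j\sim\mathcal N(0,I_{n-j})$, and let $\omega_j$ be the first coordinate of $\zeta_j/\|\zeta_j\|$. The variables $\omega_j$ are independent of $L$. For $j=p,p-1,\dots,1$, define
$$v_j=c_j\omega_j,\qquad c_j=\Big(1-\sum_{i>j}v_i^2\Big)^{1/2}.$$
Then $1-\|v\|^2=\prod_j(1-\omega_j^2)$ and $\mathbb E_0\omega_j^2=1/(n-j)$. This gives the last claim of (7).

The vectors $\gamma_j=(\zeta_j,L_{j+1,j},\dots,L_{pj})$ are independent standard Gaussian vectors of dimension $n+p-2j$. Let $\mathcal F_j$ be the $\sigma$-field generated by $\gamma_j,\dots,\gamma_p$. We have
$$G_j=\langle\gamma_j,u_j\rangle,\qquad u_j=(c_j,0,\dots,0,v_{j+1},\dots,v_p),$$
and $u_j$ is an $\mathcal F_{j+1}$-measurable unit vector. Thus $G_j$ is standard Gaussian and independent of $\mathcal F_{j+1}$, which gives the first claim.

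It also follows that $(G_1,\dots,G_{j-1})$ is independent of $\mathcal F_j$. Given $G$ and $\mathcal F_{j+1}$, the vector $\gamma_j$ is therefore $G_ju_j$ plus a standard Gaussian vector of $u_j^\perp$. The conditional mean of $(L^\top L)_{jj}=\|\gamma_j\|^2$ is $G_j^2+Q_{jj}-1$. For $l>j$, the conditional mean of $(L^\top L)_{jl}=\sum_{i\ge l}L_{ij}L_{il}$ is $G_j\sum_{i\ge l}v_iL_{il}=G_jG_l$. This proves (7). We denote the law of $v$ by $\nu$.

*Step 3: the prior and its Bayes risk.* Fix $b>0$ and put $t^2=nb$. Let $x\in\mathbb R^n$ have a uniformly random support of size $k$, with nonzero entries independent and uniform on $[1,2]$. Let $x_c=x-\overline x\mathbf 1$. Independently of $x$, draw $v$ from the law proportional to $e^{t^2\|v\|^2/2}\nu(dv)$. Set
$$\theta_i=\frac{t\,x_i}{\|x_c\|}\,v,\qquad w=\frac{x_c}{\|x_c\|},\qquad\alpha=\frac{t\,\overline x}{\|x_c\|}.$$
We have $(1-\varepsilon)\|x\|^2\le\|x_c\|^2\le\|x\|^2$ and $k/2\le(\sum x_i)^2/\|x\|^2\le k$. Hence
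$$\varepsilon b/2\le\alpha^2\le2\varepsilon b.$$

Given $(x,v)$, the centered matrix $UL^\top$ has mean $twv^\top$. Thus, given $x$, the triple $(v,U,L)$ has density proportional to $\exp(t\langle U^\top w,G\rangle)$ with respect to its law in Step 2. In view of (7), this has three consequences.

- Given $(x,U)$, we have $G\sim\mathcal N(tU^\top w,I_p)$.
- The law of $(v,L)$ given $(x,U,G)$ is the same as in Step 2.
- Given $x$, the frame $U$ has density $f_w=\exp(-t^2w^\top Pw/2)/\Phi(t^2)$ with respect to the uniform law.

Here $P$ is the rank $m$ orthogonal projection onto the complement of the span of $U$ in $\mathbf 1^\perp$, and $\Phi(s)=\mathbb E_0\exp(-s\,w^\top Pw/2)$. The first two facts and (7) give the identity
$$\mathbb E\big[\|\alpha v+Lh\|^2+\alpha^2(1-\|v\|^2)\mid x,U\big]=(\alpha+t\langle U^\top w,h\rangle)^2+h^\top Qh .$$
Now $\overline Z=\alpha v+\overline\xi$, and $\overline\xi$ is independent of $(x,v,U,L)$. Moreover, tilting $\nu$ by an increasing function of $\|v\|$ can only decrease the mean of $1-\|v\|^2$. So (6) yields
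$$R^2[\widehat\mu]-\frac pn\ge\mathbb E_0\mathbb E_x\Big[f_w\big\{(\alpha+t\langle U^\top w,h\rangle)^2+h^\top Qh\big\}\Big]-\frac{2\varepsilon bm}{n-1}. \tag{8}$$

The density $f_w$ is unchanged when $U$ is replaced by $UO$ with $O$ orthogonal. In the affine equivariant case, $h(UO)=O^\top h(U)$. Averaging over $O$ then allows us to replace $Q$ in (8) by $(\operatorname{tr}Q/p)I_p=(n-1)I_p$, and in that case we do so. Let $\kappa=\operatorname{tr}(Q^{-1})/p$. Then $\kappa=1/(n-1)$ in the equivariant case, and $\kappa\le(1+\log n)/p$ otherwise.

Put $F=\mathbb E_x[f_w]$ and $V=\mathbb E_x[f_w\alpha w]$, both of which are functions of $P$. The inner expectation in (8) is nonnegative. On $\{F\ge1/2\}$, it is at least
$$\tfrac12\varepsilon bF+2t\langle U^\top V,h\rangle+\tfrac12h^\top Qh\ \ge\ \tfrac12\varepsilon bF-2t^2\,V^\top UQ^{-1}U^\top V.$$
We have $\mathbb E_0[F\mathbb 1(F\ge1/2)]\ge1/2$. Averaging over $O$ also gives $\mathbb E_0[V^\top UQ^{-1}U^\top V]\le\kappa\,\mathbb E_0\|V\|^2$.

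Let primes denote an independent copy of $x$, and let $\rho=\langle w,w'\rangle$. The matrix $ww^\top+w'w'^\top$ has rank at most two, with eigenvalues $1\pm\rho$. Writing $P_{11},P_{22}$ for diagonal entries of $P$ in a fixed orthonormal basis of $\mathbf 1^\perp$, we get
$$\mathbb E_0[f_wf_{w'}]=K(\rho):=\Phi(t^2)^{-2}\,\mathbb E_0\exp\Big(-\frac{t^2}2\big\{(1+\rho)P_{11}+(1-\rho)P_{22}\big\}\Big).$$
Since $P_{11}$ and $P_{22}$ are exchangeable, $K$ is a power series in $\rho^2$ with nonnegative coefficients. By permutation symmetry, $\mathbb E[\alpha w]=0$. Therefore
$$\mathbb E_0\|V\|^2=\mathbb E\big[\alpha\alpha'\rho\,(K(\rho)-K(0))\big]\le2\varepsilon b\,\Gamma,\qquad\Gamma=\mathbb E\big[\rho_+(K(\rho)-K(0))\big].$$
We have proved that, for every $b>0$,
$$R^2[\widehat\mu]-\frac pn\ge\varepsilon b\Big(\frac14-\frac{2m}{n-1}-4n\kappa\,b\,\Gamma\Big). \tag{9}$$

In Steps 4–6, we assume that $m\ge1$ and $100\le b\le c_0b_*$, where $c_0$ is a sufficiently small universal constant. We show that
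$$\Gamma\le\frac C{k_0}\Big(\varepsilon+\frac1{b_*}\Big), \tag{10}$$
with $C$ independent of $c_0$. Since $b_*\ge1/c_0$, we have $m\le2D\le4k\ell/\log(1/c_0)$. We may thus assume that
$$m\le10^{-4}k\ell\le10^{-4}n,\qquad p-2\ge n/2. \tag{11}$$

*Step 4: a bound on $K$.* We claim that
$$K(\rho)\le(1-\tau^2\rho^2)^{-m/2},\qquad\tau=\frac{t^2}{t^2+p-2}\le1-\frac1{3b}. \tag{12}$$
Compress $P$ to the orthogonal complement of the first basis vector. The compression has eigenvalue $1$ with multiplicity $m-1$, one eigenvalue $1-P_{11}$, and zeros. Its law given $P_{11}$ is rotation invariant. Hence $P_{22}$ is stochastically decreasing in $P_{11}$, and Chebyshev's association inequality gives
$$K(\rho)\le\Phi(t^2(1+\rho))\,\Phi(t^2(1-\rho))/\Phi(t^2)^2.$$
So (12) follows if $s\mapsto\log\Phi(s)+\frac m2\log(s+p-2)$ is concave on $[0,\infty)$.

Since $P_{11}\sim\mathrm{Beta}(m/2,p/2)$, we have $(\log\Phi)''(s)=\mathrm{Var}(X)/4$. Here $X$ has density proportional to $z^{m/2-1}e^{-W(z)}$ on $(0,1)$, with
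$$W(z)=sz/2-(p/2-1)\log(1-z).$$
Integration by parts gives $\mathbb E[XW'(X)]=m/2$ and $\mathrm{Cov}(X,XW'(X))=\mathbb EX$. With $a=(s+p-2)/2$, the function $zW'(z)-az$ is nonnegative and increasing. Thus $a\,\mathrm{Var}(X)\le\mathbb EX\le m/(2a)$. This means that $(\log\Phi)''(s)\le m/\{2(s+p-2)^2\}$, which is the required concavity.

We now write $\Gamma=\Gamma_1+\Gamma_2$, according to whether $\rho\le95/96$ or $\rho>95/96$.

*Step 5: moderate overlaps.* For $0\le\rho\le95/96$, (12) gives $K(\rho)\le e^{48m\rho^2}$. For $0\le\rho\le\rho_0=1/(2\sqrt m)$, the power series gives $K(\rho)-K(0)\le(\rho/\rho_0)^2K(\rho_0)$. Together, these imply
$$\Gamma_1\lesssim m\,\mathbb E\big[\rho_+^3e^{48m\rho^2}\big].$$

Condition on $x$ and on the nonzero values of $x'$, but not on their positions. Then $\rho=\langle w,x'\rangle/\|x'_c\|$ is a positively weighted sum of $k$ coordinates of $w$, sampled without replacement. The summands are centered and bounded by $5/k$, and their variances sum to at most $5/n$. They are negatively associated (Joag-Dev and Proschan, 1983), so the variance and exponential moments of their sum are at most those of the independent case. Hence $\mathbb E\rho^2\le5/n$, and Bennett's inequality applies:
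$$\mathbb P(\rho>z)\le e^{-H(z)},\qquad H(z)=\frac{k\varepsilon}5\,\varphi(z/\varepsilon),\qquad\varphi(u)=(1+u)\log(1+u)-u.$$
The ratio $\varphi(u)/u^2$ is decreasing, and $\varphi(u)\ge u\log(u/e)$. So $H(z)\ge k\ell z^2/10$ on $[0,1]$, and (11) gives $96mz^2\le H(z)/2$ there. The derivative of $z^3e^{48mz^2}$ is at most $3z^2e^{96mz^2}$. Thus, for every $z_0\ge0$,
$$\mathbb E\big[\rho_+^3e^{48m\rho^2}\big]\le\frac{5z_0}ne^{48mz_0^2}+3\int_{z_0}^\infty z^2e^{-H(z)/2}\,dz.$$

If $k^2\ge n$, take $z_0=0$. Since $\varphi(u)\ge\min(u,u^2)/3$, we have $H(z)\ge\min(nz^2,\sqrt n\,z)/15$. The integral is then at most $Cn^{-3/2}$.

If $k^2<n$, take $z_0=10/k$. For $z\ge z_0$,
$$\frac{H(z)}2\ge\frac{kz}{10}\log\Big(\frac{kz}e\cdot\frac n{k^2}\Big)\ge\frac{kz}{10}+\log\frac n{k^2},$$
and the integral is at most $C/(nk)$. In both cases,
$$\Gamma_1\lesssim\frac m{nk_0}\,e^{4800m/k}\le\frac\varepsilon{k_0}\,e^{4801m/k}.$$
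If $D\le4k$, then $m\le8k$ and $\Gamma_1\lesssim\varepsilon/k_0$. If $D>4k$, then $\sqrt\varepsilon\le1/b_*$, and (11) gives $\Gamma_1\lesssim\sqrt\varepsilon/k_0\le1/(k_0b_*)$.

*Step 6: overlaps close to one.* Let $0<\delta\le1/96$ and suppose that $\rho\ge1-\delta$. The vector $y=x/\|x_c\|-x'/\|x_c'\|$ has at most $2k$ nonzero entries, and its centered version is $w-w'$. Hence $\|y\|^2\le2\|w-w'\|^2\le4\delta$. It follows that $x'$ lies within distance $4\sqrt{\delta k}$ of the line $\mathbb Rx$. In particular, the number $j$ of support points of $x'$ outside the support of $x$ is at most $16\delta k$.

A given value of $j$ has probability at most $\binom kj\varepsilon^{k-j}$. Given $x$ and the supports, the $k-j$ entries of $x'$ on the common support are uniform on a unit cube. The part of this cube within distance $4\sqrt{\delta k}$ of a line lies in a cylinder of length $\sqrt k$. Its volume is therefore at most $C^k\delta^{(k-j-1)/2}$. Since $\delta^{-j/2}\le\delta^{-8\delta k}\le C^k$, summing over $j$ gives
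$$\mathbb P(\rho\ge1-\delta)\le C^k\varepsilon^{k(1-16\delta)}\delta^{(k-1)/2}.$$

Slice the range of $1-\rho$ at those points $\delta=2^{-i}/96$, $i\ge0$, that are at least $1/b$. By (12), $K\le(6/\delta)^{m/2}$ on the slice with upper end $\delta$, including the last slice, which reaches zero. Recall that $m=d+k-1\le2D$, $k\le D$, $d\le D-2$ and $\varepsilon^k=b_*^{-D/2}$. We obtain
$$\Gamma_2\le\sum_\delta\delta\Big(\frac{C\,b_*^{16\delta}}{\delta b_*}\Big)^{D/2}.$$
Put $z=\delta b_*\ge1/c_0$. Then $b_*^{16\delta}=z^{16\delta}\delta^{-16\delta}\le Cz^{1/6}$. The expression in parentheses is thus at most $Cz^{-5/6}$, which is below $1/4$ for small $c_0$. As $D\ge3$ and the values of $z$ form a geometric sequence,
$$\Gamma_2\lesssim\frac{2^{-D}}{b_*}\sum_z z^{-1/4}\lesssim\frac1{k_0b_*}.$$
This completes the proof of (10).

*Step 7: conclusion.* Let $p\le n-2$ and choose $b=c_0\min\{b_*,\sigma b_*,\sigma/\varepsilon\}$. We must show that $R^2[\widehat\mu]-p/n\ge c\,\varepsilon b\,p/n$.

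Take $\Sigma=I_p$ and $\theta_i=-\mu\,\mathbb 1(i\le k)$. The first $k$ observations are then pure noise, so that
$$R^2[\widehat\mu]\ge\frac p{n-k}\ge(1+\varepsilon)\frac pn.$$
This settles the case $b<100$.

If $b\ge100$, then (10) and (11) apply, and $n\kappa\le3k_0/\sigma$. Hence $4n\kappa b\Gamma\le Cc_0$. For small $c_0$, the right-hand side of (9) is at least $\varepsilon b/8$, as required.

If $p=n-1$, then $m=0$, $P=0$ and $\Gamma=0$. Letting $b\to\infty$ in (9) gives $R[\widehat\mu]=\infty$. Finally, an estimator in dimension $p>n-1$ yields one in dimension $n-1$ with no larger risk: append independent standard Gaussian coordinates to the data, keep the first $n-1$ coordinates of the output, and average over the added noise. So the risk is infinite in this case too. □

## 4 Excess-Risk Consistency

The two theorems together locate the limit of excess-risk consistency.

**Corollary 1.** *Let $1\le k\le n/8$.*

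1. *If $p\ge k\log(1/\varepsilon)$ and $n-p\ge\max(k+3,3k-2)$, then*
$$\mathcal E^{\rm aff}\asymp\sqrt{p/n}\;\varepsilon^{(n-p+2-3k)/(n-p+2-k)}.$$
2. *Along any sequence with $k\ge2$ and $\varepsilon\to0$, we have $\mathcal E^{\rm aff}\to0$ if and only if*
$$\Big(\frac{n-p+2}k-3\Big)\log\frac1\varepsilon\to+\infty. \tag{13}$$
3. *If $k\ge\log n$, both statements also hold for $\mathcal E^{\rm unk}$.*
4. *If $\varepsilon\to0$, $k/\log n\to\infty$ and $\limsup\,(n-p)/k<3$, then $\mathcal E^{\rm unk}\to\infty$.*

*Proof.* We have $\sigma\ge1$ for affine equivariant estimators, and for all estimators when $k\ge\log n$. The arguments for claims 1 and 2 therefore also prove claim 3.

Under the assumptions of claim 1, $\psi\le1$. By Theorems 1 and 2, the squared minimax risk lies between $(1+c\psi)p/n$ and $(1+C\psi)p/n$. Taking square roots proves the claim.

For claim 2, let $y=(n-p+2)/k$. If $y\ge3$, then $\log(1/\psi)=\ell(y-3)/(y-1)$. If $y<3$, then $D\le2k$ and $\psi\ge1$. Since $\ell\to\infty$, condition (13) is equivalent to $\psi\to0$.

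When (13) holds, eventually $d\ge2k-1\ge3$, and Theorem 1 bounds the excess risk by $C\sqrt\psi$. When it fails, there is a subsequence along which $\psi$ is bounded away from zero and $y\le4$, so that $p\ge n/2$. By Theorem 2, the excess risk stays away from zero along this subsequence.

Under the assumptions of claim 4, both $\psi$ and $\sigma$ tend to infinity, and eventually $p\ge n/2$. The claim follows from Theorem 2. □

Our bounds do not match everywhere. For $k<\log n$, the lower bound for non-equivariant estimators loses a factor $k/\log n$. For $p<k\log(1/\varepsilon)$, we obtain consistency but not the exact rate. In claim 4, we do not determine the speed of divergence.
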